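# Linear Complementarity Problems That Are $P_*(\kappa)$ Only on a Hyperplane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior-point methods solve the $P_*(\kappa)$-matrix linear complementarity problem in time polynomial in $\kappa$ and the input length, even when the feasible set has no interior. We ask whether this remains possible when the feasible set lies in a hyperplane and the $P_*(\kappa)$ inequality is assumed only for directions parallel to it. For $\kappa=0$ it does. We prove that, unless NP = RP, no polynomial algorithm decides solvability of such problems of order $n$ with $\kappa\le n^\epsilon$, for any fixed $\epsilon>0$. For every $\kappa>0$ we also give a matrix of order seven that is $P_*(\kappa)$ on a hyperplane and agrees there with no $P_*$-matrix. Finally, we consider the infeasibility test of Potra and Sheng, which concludes that either there is no solution of prescribed size or the matrix is not $P_*(\kappa)$. For a sufficiently large absolute constant $\kappa$, deciding which statement holds is NP-hard, even when exactly one of them does.

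**Key Words:** linear complementarity problems, $P_*$-matrices, handicap, infeasibility detection, computational complexity.

**Abbreviated Title:** $P_*(\kappa)$ on a hyperplane.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for a pair $(x,s)$ with

$$s=Mx+q,\qquad x\ge0,\qquad s\ge 0,\qquad x^Ts=0. \tag{1.1}$$

Following Kojima, Megiddo, Noma and Yoshise [13], $M$ is a $P_*(\kappa)$-matrix, where $\kappa\ge0$, if

$$u^TMu+4\kappa\sum_{i=1}^n\big(u_i(Mu)_i\big)_+\ \ge\ 0 \tag{1.2}$$

for all $u\in\mathbb R^n$. Here $t_+=\max\{t,0\}$. The union of these classes is $P_*$, and the least admissible $\kappa$ is the handicap of $M$.

Potra and Sheng [15] gave an algorithm for this class that needs no strictly feasible point and, suitably initialized, takes $O((1+\kappa)^2nL)$ iterations on data of length $L$. Ma, Végh and Vladu [14] have recently brought the dependence on the handicap down to $\sqrt{1+\kappa}$, up to a logarithmic factor. E.-Nagy and Végh [6] obtain a bound that is polynomial in the smallest handicap attainable by row scaling.

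These results cover problems whose feasible set lies in a hyperplane. They nevertheless assume (1.2) in all directions, including those along which no feasible point can move. We ask whether the assumption can be weakened by this one dimension. Let $c\ne0$, and consider

$$s=Mx+q,\qquad c^Tx=1,\qquad x\ge0,\qquad s\ge 0,\qquad x^Ts=0. \tag{1.3}$$

We say that $M$ is *$P_*(\kappa)$ on* $H=\{u:c^Tu=0\}$ if (1.2) holds for all $u\in H$. For $\kappa=0$ the gap $x^Ts$ is convex on the feasible set of (1.3), so the problem is solvable in polynomial time. Is it solvable in time polynomial in $\kappa$ and $L$ in general?

Our results are the following.

- For every $\kappa>0$, a matrix that is $P_*(\kappa)$ on $H$ may fail to agree on $H$ with any $P_*$-matrix (Theorem 2.1).
- Unless NP = RP, solvability of (1.3) cannot be decided in polynomial time under the promise that $M$ is $P_*(n^\epsilon)$ on $H$, for any fixed $\epsilon>0$ (Theorem 5.1 and Corollary 5.2). The answer to our question is then negative.
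- For a sufficiently large absolute constant $\kappa_0$, it is NP-hard to distinguish problems (1.1) that have a solution of prescribed size from problems that have none and whose matrix is $P_*(\kappa_0)$ (Theorem 6.1). These are the two cases left open by the infeasibility test in [15, Theorem 4.1].

Güler [8] reduced complementarity problems on monotone affine subspaces to the standard form. Anitescu, Lesaja and Potra [1] proved the equivalence of several formulations in the $P_*(\kappa)$ case for subspaces of dimension $n$. Problem (1.3) corresponds to dimension $n-1$. Sufficiency properties of rectangular systems were studied by Gowda [7].

On the negative side, the LCP is NP-complete for matrices with nonnegative principal minors [13]. Recognizing $P$-matrices [5], column sufficient matrices [19] and $P_*$-matrices [14] is co-NP-complete. These theorems concern either solvability or membership in a matrix class. Our reductions have to control both at once, with a quantitative bound on $\kappa$.

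The proofs use the PCP and parallel repetition theorems, explicit expanders, and the theorem of Valiant and Vazirani. Writing maxima as complementarity conditions is familiar from stochastic games [12]. Lemma 4.1 uses Håstad's device of reading squared Fourier coefficients as probabilities [9]. Lemma 4.2 combines self-correction of the Hadamard code [4] with layers of expanders, in the spirit of Spielman [18].

## 2 Completion to a $P_*$-matrix

A *completion* of $M$ is a matrix $M'$ that agrees with $M$ on $H$. It has the form $M'=M+vc^T$, and replacing $(M,q)$ by $(M',q-v)$ leaves (1.3) unchanged. For $\kappa=0$ a positive semidefinite completion always exists. In an orthonormal basis whose first $n-1$ vectors span $H$, replace

$$\begin{pmatrix}A&a\\ b^T&d\end{pmatrix}\qquad\text{by}\qquad\begin{pmatrix}A&-b\\ b^T&0\end{pmatrix}.$$

This has no analogue for positive $\kappa$. The obstruction below resembles the failure of factorization for strong maps of oriented matroids [21].

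**Theorem 2.1** *For every $\kappa>0$ there are a hyperplane $H\subset\mathbb R^7$ and a matrix $M$ that is $P_*(\kappa)$ on $H$ and has no completion in $P_*$.*

**Proof.** For $\lambda\ge0$ let $U$ be the row space of $B_\lambda$ and $V$ the null space of $A_\lambda$, where

$$B_\lambda=\begin{pmatrix}1&1&0&0&1&1&1\\0&0&1&1&1&-1-\lambda&1\end{pmatrix},\qquad
A_\lambda=\begin{pmatrix}1&1&0&0&1&1&1\\0&0&1&1&1&-1&1+\lambda\\1&-1&1&-1&0&0&1\end{pmatrix}.$$

For all small $\lambda\ge0$ the dependent pairs of columns of $B_\lambda$ are

$$\{1,2\},\quad\{3,4\},\quad\{5,7\}, \tag{2.1}$$

and the dependent triples of columns of $A_\lambda$ are

$$\{1,4,5\},\quad\{2,3,5\},\quad\{1,3,6\},\quad\{2,4,6\}. \tag{2.2}$$

Hence the elementary vectors of $U$ and $V$, that is, the nonzero vectors of minimal support, have supports independent of $\lambda$. Suitably normalized, they depend continuously on $\lambda$. Since $U\perp V$ at $\lambda=0$, elementary vectors $a\in U$ and $b\in V$ satisfy

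$$|a^Tb|\le\omega(\lambda)\sum_i|a_ib_i|,\qquad\text{where }\ \omega(\lambda)\to0\ \text{ as }\ \lambda\to0. \tag{2.3}$$

Every vector of a subspace is a sum of elementary vectors whose signs conform to its own [17]. Therefore (2.3) holds on all of $U\times V$. Fix a small $\lambda>0$ with $\omega<1$ and $(1+\omega)/(1-\omega)\le1+4\kappa$.

For $(a,b)\in U\times V$ put

$$u=(a_1,b_2,a_3,b_4,b_5,b_6,b_7),\qquad v=(b_1,a_2,b_3,a_4,a_5,a_6,a_7).$$

Columns 1 and 3 are independent in both matrices, so $u$ determines $(a,b)$. As $\dim U+\dim V=6$, the vector $u$ ranges over a hyperplane $H$, and $v=Mu$ for some matrix $M$. By (2.3), $M$ is $P_*(\kappa)$ on $H$.

Suppose that a completion lies in $P_*(\kappa')$. Undoing the exchange of coordinates in its graph, we get a subspace

$$(U\times V)+\mathbb R(\bar a,\bar b),\qquad(\bar a,\bar b)\notin U\times V,$$

on which the coordinatewise products obey the $P_*(\kappa')$ inequality. Let $\bar U=U+\mathbb R\bar a$ and $\bar V=V+\mathbb R\bar b$.

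Call subspaces $X,Y$ *sign-orthogonal* if, for all $a\in X$ and $b\in Y$, the products $a_ib_i$ either all vanish or take both signs. For $a\in U$ and $b\in\bar V$, our subspace contains a line $(a'+ta,b)$, $t\in\mathbb R$. Dividing the inequality by $|t|$ and letting $t\to\pm\infty$ shows that $U,\bar V$ are sign-orthogonal. Likewise $V,\bar U$ are sign-orthogonal.

If $X,Y$ are sign-orthogonal and $0\ne a\in X$, then $Y^\perp$ contains a nonzero vector supported within the support of $a$. Otherwise some $b\in Y$ would coincide with $a$ on that support. We use this observation in two cases.

If $\bar b\notin V$, then $\bar V^\perp$ is a two-dimensional subspace of the row space of $A_\lambda$. For each pair in (2.1), $U$ contains a nonzero vector vanishing on the pair, and hence so does $\bar V^\perp$. Up to scale, these vectors are the combinations of the rows of $A_\lambda$ with coefficients $(0,1,0)$, $(1,0,0)$ and $(1,-1,\lambda)$. They are independent, a contradiction.

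If $\bar a\notin U$, then $\bar U^\perp$ is a four-dimensional subspace of $U^\perp$ containing a nonzero vector supported on each triple in (2.2). Up to scale, these vectors are

$$e_1+e_4-e_5,\quad e_2+e_3-e_5,\quad e_1-(1+\lambda)e_3-e_6,\quad e_2-(1+\lambda)e_4-e_6 .$$

They are independent because $\lambda\neq0$, so they span $\bar U^\perp$. Thus $e_7\in\bar U$. But $V$ contains a vector with $b_7\ne0$, which contradicts sign-orthogonality. $\square$

## 3 Piecewise Linear Circuits

A *circuit* is a finite sequence of nodes that begins with its inputs. Every other node is either a rational linear combination of earlier nodes or a *max node* $\max\{a,b\}$ of two earlier nodes. Minima, and maxima of several terms, are built from these.

Assign to each linear node the larger of 1 and the $\ell_1$-norm of its coefficients. The *gain* of the circuit is the largest product of these numbers along a directed path.

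A *variation* assigns a real number $\delta v$ to every node $v$ so that the linear relations hold and the value at each max node lies between the values at its two arguments. In particular, every evaluation of the circuit is a variation.

We represent truth values by $\pm1$, so that OR, AND and NOT become maximum, minimum and negation. The constant 1 is $\max\{y_1,-y_1\}$ for an input $y_1$, and a value in $\{0,\pm1\}$ is an average of two truth values. Circuits of this kind are called *Boolean*. They have gain 1, and their variations satisfy $|\delta v|\le\|\delta y\|_\infty$ at every node, where $y$ is the vector of inputs.

Consider a circuit with inputs $y\in\mathbb R^N$ and outputs $f\in\mathbb R^N$ and $\ell\in\mathbb R$. Introduce variables $x_j^+,x_j^-$ for each input and $x_g$ for each max node $g=\max\{a,b\}$. Attach to each node $v$ a linear form $[v]$ in $x$ by setting

$$[y_j]=x_j^+-x_j^-,\qquad [g]=[a]+x_g,$$

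and using the given coefficients at linear nodes. Define a square matrix $W$ and a vector $c$ by

$$(Wx)_g=[b]-[a],\qquad (Wx)_j^\pm=\pm[f_j],\qquad c^Tx=[\ell]. \tag{3.1}$$

Both are computable in polynomial time. For $M=I-W$ and $q=0$, problem (1.1) reads $x=(Wx)_+$. Its solutions therefore correspond one-to-one to the fixed points $y=f(y)$, and at such a solution $c^Tx=\ell(y)$.

For any square matrix $W$ and any vector $u$, write

$$u_i=\sigma_i(Wu)_i+\xi_i,\qquad 0\le\sigma_i\le1, \tag{3.2}$$

with $|\xi_i|$ as small as possible. For a positive vector $p$ put $\|u\|_{[p]}^2=\sum_ip_iu_i^2$.

**Lemma 3.1** *If $\|Wu\|_{[p]}\le C\|\xi\|_{[p]}$, then $M=\mathrm{diag}(p)(I-W)$ satisfies (1.2) at $u$ with $\kappa=C^2/16$. If the hypothesis holds for all $u$, then $M$ is also a $P$-matrix.*

**Proof.** The product $u_i(u_i-(Wu)_i)$ is always at least $-(Wu)_i^2/4$. If $\xi_i\ne0$, its two factors have the same sign and modulus at least $|\xi_i|$. Hence the left side of (1.2) is at least

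$$-\tfrac14\|Wu\|_{[p]}^2+4\kappa\|\xi\|_{[p]}^2\ge0.$$

If no product is positive, then $\xi=0$, so $Wu=0$, and $u=0$ by (3.2). This is the sign-reversal characterization of $P$-matrices. $\square$

When $W$ comes from (3.1), the forms evaluated at $u$ satisfy

$$[g]=(1-\sigma_g)[a]+\sigma_g[b]+\xi_g,\qquad |[y_j]|\le2|[f_j]|+|\xi_j^+|+|\xi_j^-|. \tag{3.3}$$

Thus they form a variation up to the errors $\xi$.

**Lemma 3.2** *Suppose that the circuit has $S$ nodes and gain $\Gamma$, and that every variation satisfies*

$$\|\delta f\|_\infty\le\tfrac14\|\delta y\|_\infty+5|\delta\ell|. \tag{3.4}$$

*Then $M=I-W$ satisfies (1.2) with $\kappa=421\,\Gamma^4S^3$ whenever $c^Tu=0$.*

**Proof.** Evaluate all forms at $u$, and let $E=\|\xi\|_\infty$. Let $\delta$ be the variation with $\delta y=[y]$ and $\delta g=(1-\sigma_g)\delta a+\sigma_g\delta b$. Induction along the circuit gives

$$|\delta v|\le\Gamma\|\delta y\|_\infty,\qquad|[v]-\delta v|\le\Gamma SE$$

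at every node. Since $[\ell]=0$, we have $|\delta\ell|\le\Gamma SE$. By (3.3) and (3.4),

$$\|\delta y\|_\infty\le2\|\delta f\|_\infty+4\Gamma SE\le\tfrac12\|\delta y\|_\infty+14\,\Gamma SE .$$

Therefore $|[v]|\le29\,\Gamma^2SE$ at every node, and $\|Wu\|_\infty\le58\,\Gamma^2SE$. There are at most $2S$ variables, so Lemma 3.1 applies with unit weights and $C^2=2\cdot58^2\,\Gamma^4S^3$. $\square$

## 4 Technical Results

We construct two circuits. The first transmits a signal only if a given formula is satisfiable. The second converts a mean-square bound into a uniform bound.

We use the PCP theorem [2, 3] and the parallel repetition theorem [16] in the following standard combined form. It includes the fact that these reductions transform witnesses efficiently.

**Label cover.** *For every $\eta>0$ there are constants $t,R$ and a polynomial algorithm with the following properties. Given a Boolean formula or circuit $\psi$, it produces a bipartite graph on $\mathcal A\cup\mathcal B$ without isolated vertices, nonempty sets $\Lambda_b$ of size at most $R$ for $b\in\mathcal B$, and maps $\pi_e:\Lambda_b\to\{\pm1\}^t$ for the edges $e=(a,b)$. Labels $h_a\in\{\pm1\}^t$ and $\nu_b\in\Lambda_b$ are said to satisfy $e$ if $\pi_e(\nu_b)=h_a$.*

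*(i) From a satisfying assignment of $\psi$ one can compute in polynomial time labels that satisfy all edges.*

*(ii) If $\psi$ is unsatisfiable, no labels satisfy more than a fraction $\eta$ of the edges.*

We write $\mathbb E_e$ for the average over edges and $\mathbb E_{e\ni b}$ for the average over the edges at $b$. The averages $\mathbb E_a$ and $\mathbb E_b$ give each vertex $v$ the weight $\mu_v$, the fraction of edges incident with it.

For $T\subseteq\{1,\dots,t\}$ let $\chi_T(h)=\prod_{i\in T}h_i$. For an array $g=(g_a(T))$ put

$$\hat g_a(h)=2^{-t}\sum_Tg_a(T)\chi_T(h),\qquad\|g\|_{\rm av}^2=\mathbb E_a\,2^{-t}\sum_Tg_a(T)^2 .$$

The *detector* of $\psi$ is the circuit

$$D(g)=\mathbb E_b\ \max_{\nu\in\Lambda_b}\ \mathbb E_{e=(a,b)\ni b}\ \hat g_a(\pi_e(\nu)). \tag{4.1}$$

It has polynomial size and gain 1, and $D(0)=0$.

**Lemma 4.1** *If the labels $h_a,\nu_b$ satisfy all edges and $g_a(T)=\chi_T(h_a)$, then $D(g)=1$. Every variation satisfies $|\delta D|\le\|\delta g\|_{\rm av}$. If $\psi$ is unsatisfiable, every variation satisfies*

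$$|\delta D|\le\sqrt\eta\,\|\delta g\|_{\rm av}.$$

**Proof.** In the first statement $\hat g_a$ is the indicator function of $h_a$, so every maximum in (4.1) equals 1.

For a variation let $m_a^2=2^{-t}\sum_T\delta g_a(T)^2$. By Parseval's identity, $|\delta\hat g_a(h)|=m_a\sqrt{w_a(h)}$ for some probability distribution $w_a$ on $\{\pm1\}^t$. At each $b$ choose the label $\nu_b$ whose term in the maximum has the variation of largest modulus. The Cauchy–Schwarz inequality gives

$$|\delta D|\le\mathbb E_e\,m_a\sqrt{w_a(\pi_e(\nu_b))}\le\|\delta g\|_{\rm av}\Big(\mathbb E_e\,w_a(\pi_e(\nu_b))\Big)^{1/2}.$$

The last average is the expected fraction of satisfied edges when each $h_a$ is drawn from $w_a$. It is at most 1, and at most $\eta$ if $\psi$ is unsatisfiable. $\square$

For a vector $w$, let $\mathbb Ew$ be the mean of its entries and let $\|w\|_{\rm av}^2=\mathbb Ew^2$. Powers of the Margulis–Gabber–Galil graphs [10, Section 8] give the following.

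**Expanders.** *For every $\theta>0$ there is an even constant $d$ such that, for every perfect square $m$, one can construct in time polynomial in $m$ a $d$-regular multigraph on $m$ vertices whose averaging operator $Q$ satisfies*

$$\|Qw-\mathbb Ew\|_{\rm av}\le\theta\|w\|_{\rm av}\qquad\text{for all }w. \tag{4.2}$$

For $z\in\{\pm1\}^m$, let $z|_a\in\{\pm1\}^d$ list the values of $z$ at the neighbors of $a$. We write $\mathbb E_{(a,i)\to j}$ for the average over the $d$ pairs $(a,i)$ such that $j$ is the $i$-th neighbor of $a$. Thus $\mathbb E_{(a,i)\to j}w_a=(Qw)_j$.

**Lemma 4.2** *For every perfect square $N$ there are a perfect square $m=N^{O(1)}$, a map $Z:\{\pm1\}^N\to\{\pm1\}^m$ and a circuit $G:\mathbb R^m\to\mathbb R^N$ of gain 1 such that $G(Z(y))=y$ for all $y$, and every variation satisfies*

$$\|\delta G\|_\infty\le5\|\delta z\|_{\rm av},$$

*where $z$ is the input of $G$. The map $Z$ is computable, and $G$ is constructible, in polynomial time.*

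**Proof.** Use expanders with $\theta=1/4$. One encoding stage replaces a word $z$ by the word

$$z'(a,T)=\chi_T(z|_a),\qquad T\subseteq\{1,\dots,d\}.$$

This multiplies the length by the square $2^d$. The stage is inverted by

$$z_j=\mathbb E_{(a,i)\to j}\ \mathbb E_T\ z'(a,T)\,z'(a,T\triangle\{i\}),$$

where a product $vv'$ of signs is computed as $\max\{\min\{v,v'\},\min\{-v,-v'\}\}$. The variation of this expression has modulus at most $\max\{|\delta v|,|\delta v'|\}$.

Suppose that $|\delta z'|\le\beta+w$ entrywise, with a scalar $\beta\ge0$ and a vector $w\ge0$. Put $\bar w_a=\mathbb E_Tw(a,T)$. Then

$$|\delta z|\le\beta+2Q\bar w\le\beta'+w',$$

where

$$\beta'=\beta+2\|w\|_{\rm av},\qquad w'=2|Q\bar w-\mathbb E\bar w|.$$

By (4.2), $\|w'\|_{\rm av}\le\frac12\|w\|_{\rm av}$.

Let $Z$ consist of $r=\lceil\frac12\log_2N\rceil$ stages, so that $m=N2^{dr}$, and let $G$ invert them in reverse order. Start with $\beta=0$ and $w=|\delta z|$ at the input of $G$. After $r$ stages the scalar is at most $4\|\delta z\|_{\rm av}$. The remaining vector has $N$ entries, so its largest entry is at most $\sqrt N\,2^{-r}\|\delta z\|_{\rm av}\le\|\delta z\|_{\rm av}$. $\square$

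## 5 Hardness on a Hyperplane

We now build a circuit that reproduces the satisfying assignment of a formula. If that assignment is unique, only one detector in each of many groups can transmit an appreciable signal. An expander nearly equalizes the transmitted amplitudes, so that a single linear equation controls all of them.

**Theorem 5.1** *Fix $\epsilon>0$. There is a polynomial algorithm that maps every Boolean formula $\varphi$ with at most one satisfying assignment to rational data $M,c$ of some order $n$ such that:*

*(i) $M$ is $P_*(n^\epsilon)$ on the hyperplane $c^Tu=0$;*

*(ii) problem (1.3) with $q=0$ is solvable if and only if $\varphi$ is satisfiable.*

**Proof.** After adding variables with forced values, we may assume that the number $N$ of variables is a perfect square. Take $Z,G,m$ from Lemma 4.2. Take an expander on $m$ vertices with $\theta=1/40$, and denote its degree by $k$. For each vertex $a$ and each $\omega\in\{\pm1\}^k$ consider the condition

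$$\psi_{a,\omega}(y):\qquad \varphi(y)\text{ is true and }Z(y)|_a=\omega .$$

Let $D_{a,\omega}$ be its detector, with the constant $\eta$ given by $\sqrt\eta=2^{-k}/80$.

The inputs of $D_{a,\omega}$ are computed from $y$ by a Boolean circuit. If $y\in\{\pm1\}^N$ satisfies $\psi_{a,\omega}$, this circuit computes labels satisfying all edges and outputs the array in Lemma 4.1. For other $y\in\{\pm1\}^N$ it outputs zero. This is a polynomial-time computation, so the circuit can be constructed in polynomial time. Complete the construction by

$$z_j=\mathbb E_{(a,i)\to j}\sum_\omega\omega_iD_{a,\omega},\qquad
f=G(z),\qquad
\ell=\frac1m\sum_a\sum_\omega D_{a,\omega}. \tag{5.1}$$

The whole circuit has polynomial size and gain at most $2^k$.

Consider any variation, and put $Y=\|\delta y\|_\infty$. All detector inputs have variations of modulus at most $Y$. If $\varphi$ has a satisfying assignment $y^*$, let $z^*=Z(y^*)$ and

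$$\alpha_a=\delta D_{a,z^*|_a}.$$

If it has none, let $\alpha=0$. By Lemma 4.1, $|\alpha_a|\le Y$.

Every other detector belongs to an unsatisfiable condition, so its variation has modulus at most $2^{-k}Y/80$. Moreover, $(z^*|_a)_i=z_j^*$ whenever $(a,i)\to j$. Hence (5.1) gives

$$|\delta z_j|\le|(Q\alpha)_j|+\frac Y{80},\qquad|\mathbb E\alpha|\le|\delta\ell|+\frac Y{80}. \tag{5.2}$$

By (4.2),

$$\|\delta z\|_{\rm av}\le|\mathbb E\alpha|+\frac Y{40}+\frac Y{80}\le|\delta\ell|+\frac Y{20}.$$

Lemma 4.2 now yields (3.4). Define $M=I-W$ and $c$ by (3.1). By Lemma 3.2, (1.2) holds on $c^Tu=0$ with a known, polynomially bounded $\kappa$.

If $y^*$ exists, then at $y=y^*$ the detector $D_{a,\omega}$ equals 1 for $\omega=z^*|_a$ and 0 otherwise. Thus $z=z^*$, $f=y^*$ and $\ell=1$, and (1.3) is solvable.

If $\varphi$ is unsatisfiable, then (5.2) with $\alpha=0$ and Lemma 4.2 give $\|\delta f\|_\infty\le Y/16$. Evaluations are variations, so the only fixed point of $f$ is $y=0$. There $\ell=0$, and (1.3) has no solution.

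Finally, adjoin an identity block to $M$, and zeros to $c$, until $n^\epsilon\ge\kappa$. The new products in (1.2) are nonnegative, and solvability is unaffected. $\square$

**Corollary 5.2** *Fix $\epsilon>0$. Unless* NP = RP, *no polynomial algorithm decides solvability for either of the following classes:*

*(i) horizontal problems $Ax+Bs=b$, $x,s\ge0$, $x^Ts=0$, with $n+1$ equations in $2n$ unknowns, such that $u^Tv+4n^\epsilon\sum_i(u_iv_i)_+\ge0$ whenever $Au+Bv=0$;*

*(ii) standard problems (1.1) whose feasible vectors $x$ lie in a given affine hyperplane, and whose matrix satisfies (1.2) with $\kappa=n^\epsilon$ for all $u$ parallel to that hyperplane.*

**Proof.** Valiant and Vazirani [20] proved that NP = RP if some polynomial algorithm decides satisfiability for all formulas with at most one satisfying assignment. The problems of Theorem 5.1 belong to class (i). For (ii), use

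$$\hat M=\begin{pmatrix}M&0&0\\c^T&0&0\\-c^T&0&0\end{pmatrix},\qquad\hat q=\begin{pmatrix}0\\-1\\1\end{pmatrix}.$$

Feasibility forces $c^Tx=1$ and makes the last two slacks zero, so solvability is preserved. For directions parallel to this hyperplane, the last two products in (1.2) vanish. $\square$

## 6 Infeasibility Detection

We return to problem (1.1) with no side equation. Given $\kappa$ and a bound $\rho$, the test in [15, Theorem 4.1] may stop the algorithm with the conclusion that at least one of the following holds:

(A) there is no solution with $\|x\|\le\rho$ and $\|s\|\le\rho$;

(B) $M$ is not a $P_*(\kappa)$-matrix.

One would like to name a statement that is true. For $\kappa=0$ a test of positive semidefiniteness does this. When no bound $\rho$ is imposed, the algorithms of Illés, Nagy and Terlaky [11], started from an interior point, either solve the problem or certify (B). We show that the alternative between (A) and (B) is hard to resolve for a fixed $\kappa$. No uniqueness assumption or randomization is needed here.

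**Theorem 6.1** *There are an absolute constant $\kappa_0$ and a polynomial algorithm that maps every Boolean formula $\varphi$ to rational data $M,q,\rho$ such that:*

*(i) if $\varphi$ is unsatisfiable, then $M$ is a $P$-matrix in $P_*(\kappa_0)$ and (A) holds;*

*(ii) if $\varphi$ is satisfiable, then (A) fails and $M\notin P_*$.*

**Proof.** Take the label cover instance and the detector $D$ of $\varphi$ with $\sqrt\eta=1/16$. Our circuit has an input vector $y_j\in\mathbb R^t$ for each $j\in\mathcal A$.

For every $j$, every $i\le t$ and each sign, take a copy $D_{ji}^\pm$ of $D$. Each input $g_a(T)$ of this copy is produced by its own Boolean circuit of bounded size, which reads only $y_j$ and $y_a$. On sign vectors this circuit outputs $\chi_T(y_a)$ if $y_{ji}$ has the sign of the copy, and 0 otherwise. Put

$$f_{ji}=D_{ji}^+-D_{ji}^-,\qquad\ell=\mathbb E_j\,(D_{j1}^++D_{j1}^-),$$

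and define $W,c$ by (3.1). Divide the variables into groups and assign weights $p$ as follows.

| Group | Variables | Weight |
|---|---|---|
| $j$ | $x_{ji}^\pm$ for $i\le t$ | $\mu_j$ |
| $(j,a)$ | max nodes producing $g_a$ for the copies with index $j$ | $\mu_j\mu_a$ |
| $(j,b)$ | max nodes at $b$ in the copies with index $j$ | $\mu_j\mu_b$ |

The size of each group is bounded by an absolute constant. Add one variable $x_0$ of weight 1, and set

$$\tilde W=\begin{pmatrix}W&0\\-c^T&0\end{pmatrix},\qquad
\tilde M=\mathrm{diag}(p,1)(I-\tilde W),\qquad\tilde q=\begin{pmatrix}0\\-1\end{pmatrix}.$$

The solutions of this LCP are given by

$$x=(Wx)_+,\qquad x_0=(1-c^Tx)_+ . \tag{6.1}$$

Suppose first that $\varphi$ is unsatisfiable. Evaluate the forms at an arbitrary $u$. Let $R_j,R_{ja},R_{jb}$ be the sums of the $|\xi_i|$ over the respective groups, and put

$$\bar R_j=R_j+(\mathbb E_aR_{ja}^2)^{1/2}+(\mathbb E_bR_{jb}^2)^{1/2},\qquad \bar R^2=\mathbb E_j\bar R_j^2,$$

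$$Y_j=\|[y_j]\|_\infty,\qquad Y^2=\mathbb E_jY_j^2 .$$

Because the groups have bounded size, $\bar R=O(\|\xi\|_{[p]})$.

By (3.3), all nodes used to produce $g_a$ for the copies with index $j$ have forms of modulus at most

$$F_{ja}=Y_j+Y_a+R_{ja}. \tag{6.2}$$

The arguments of the max nodes in group $(j,b)$ consequently have forms of modulus at most

$$\mathbb E_{e=(a,b)\ni b}F_{ja}+R_{jb}. \tag{6.3}$$

The form $[D_{ji}^\pm]$ differs by at most $\mathbb E_bR_{jb}$ from the output of a variation with inputs $[g]$. Since $(\mathbb E_aF_{ja}^2)^{1/2}\le Y_j+Y+\bar R_j$, Lemma 4.1 gives

$$|[D_{ji}^\pm]|\le\tfrac1{16}(Y_j+Y+\bar R_j)+\bar R_j. \tag{6.4}$$

The second relation in (3.3) now implies

$$Y_j\le\tfrac14(Y_j+Y)+6\bar R_j .$$

Taking root mean squares, we obtain $Y\le12\bar R$.

Square the bounds (6.2)–(6.4) and sum them with the weights of their groups, applying Jensen's inequality in (6.3). This yields

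$$\|Wu\|_{[p]}^2+(c^Tu)^2=O(Y^2+\bar R^2)=O(\|\xi\|_{[p]}^2),$$

with absolute constants. By Lemma 3.1 applied to $\tilde W$, the matrix $\tilde M$ is a $P$-matrix in $P_*(\kappa_0)$ for an absolute constant $\kappa_0$. The unique solution of (6.1) is then $x=0$, $x_0=1$.

Suppose next that $\varphi$ is satisfiable. Labels satisfying all edges give a fixed point $y_j=h_j$ with $\ell=1$, at which all nodes take values in $[-1,1]$. The corresponding solution $(x^*,0)$ of (6.1) has $s_0=0$, and all its variables and slacks lie in $[0,2]$.

The vectors $(0,1)$ and $(2x^*,0)$ also solve (6.1), with $s_0=0$ and $s_0=1$ respectively. For their difference, the last product in (1.2) is $-1$ and all other products vanish. Hence $\tilde M\notin P_*$.

Let $n$ be the order of $\tilde M$, and put

$$\rho=2n,\qquad\Theta=\mathrm{diag}\big(1,\dots,1,\tfrac1{3n}\big),\qquad M=\Theta\tilde M\Theta,\qquad q=\Theta\tilde q .$$

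This scaling preserves the handicap and the $P$-matrix property. It multiplies $x_0$ by $3n$ and divides $s_0$ by $3n$. In the unsatisfiable case the only solution now has $\|x\|=3n>\rho$. In the satisfiable case the solution $(x^*,0)$ and its slack vector are unchanged, and both have norm at most $\rho$. $\square$

**Corollary 6.2** *Fix $\kappa\ge\kappa_0$. It is* NP*-hard to decide which of (A) and (B) holds, even on instances where exactly one holds. It is also* NP*-hard to distinguish $P$-matrices in $P_*(\kappa)$ from matrices for which (1.1) with $q=0$ has a nonzero solution.*

**Proof.** The first statement follows directly from Theorem 6.1. For the second, omit $x_0$ from its proof and use the matrix $\mathrm{diag}(p)(I-W)$. $\square$

## 7 Concluding Remarks

- Unless NP = RP, a running time polynomial in $\kappa$ and $L$ is lost as soon as (1.2) is assumed only along a hyperplane containing the feasible set. This applies to every algorithm, whether or not it follows a central path.
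- If $M$ is known to be a $P$-matrix in $P_*(\kappa_0)$, then (A) can be decided in polynomial time by computing the unique solution. Unless P = NP, no polynomial algorithm can on all inputs either decide (A) or correctly report that this hypothesis fails.
- The handicap in Theorem 5.1 is $n^\epsilon$. We have not proved hardness of (1.3) for a fixed handicap on the hyperplane.
- The constant $\kappa_0$ inherits the constants of the PCP theorem, and we have not estimated it. Whether Corollary 6.2 holds for every fixed $\kappa>0$ is left open.

## References

[1] M. Anitescu, G. Lesaja, and F. A. Potra. Equivalence between different formulations of the linear complementarity problem. *Optimization Methods and Software*, 7:265–290, 1997.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45:501–555, 1998.

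[3] S. Arora and S. Safra. Probabilistic checking of proofs: a new characterization of NP. *Journal of the ACM*, 45:70–122, 1998.

[4] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47:549–595, 1993.

[5] G. E. Coxson. The P-matrix problem is co-NP-complete. *Mathematical Programming*, 64:173–178, 1994.

[6] M. E.-Nagy and L. A. Végh. Handicap reduction for linear complementarity problems. arXiv:2605.10701, 2026.

[7] M. S. Gowda. On the extended linear complementarity problem. *Mathematical Programming*, 72:33–50, 1996.

[8] O. Güler. Generalized linear complementarity problems. *Mathematics of Operations Research*, 20:441–448, 1995.

[9] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48:798–859, 2001.

[10] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43:439–561, 2006.

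[11] T. Illés, M. Nagy, and T. Terlaky. Polynomial interior point algorithms for general linear complementarity problems. *Algorithmic Operations Research*, 5:1–12, 2010.

[12] M. Jurdziński and R. Savani. A simple P-matrix linear complementarity problem for discounted games. *Lecture Notes in Comput. Sci.*, 5028:283–293, 2008.

[13] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. A unified approach to interior point algorithms for linear complementarity problems. *Lecture Notes in Comput. Sci.*, 538, 1991.

[14] H. Ma, L. A. Végh, and A. Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.

[15] F. A. Potra and R. Sheng. A large-step infeasible-interior-point method for the $P_*$-matrix LCP. Reports on Computational Mathematics 64, Department of Mathematics, The University of Iowa, December 1994.

[16] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27:763–803, 1998.

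[17] R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, pages 104–127. University of North Carolina Press, 1969.

[18] D. A. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Transactions on Information Theory*, 42:1723–1731, 1996.

[19] P. Tseng. Co-NP-completeness of some matrix classification problems. *Mathematical Programming*, 88:183–192, 2000.

[20] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.

[21] P. Wu. A counterexample to Las Vergnas' strong map conjecture on realizable oriented matroids. *Combinatorica*, 41, 2021.
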